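# Randomly coloring constant degree graphs with Δ + 1 colors

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the Glauber dynamics for sampling a proper $k$-coloring of a connected $n$-vertex graph of maximum degree $\Delta\ge 3$, where $k$ and $\Delta$ are constants. Rapid mixing was recently established for $k\ge\Delta+2$, the range of Jerrum's conjecture. We reach $k=\Delta+1$, with no assumption on the girth. With this many colors there may be frozen colorings, which the chain can neither enter nor leave. We prove that on all the other colorings it has relaxation time $\Theta(n)$ and mixing time $O(n^2)$. The latter bound is attained even at large girth. We also show that its log-Sobolev constant is $\Theta(h/n)$, where $h\in[1/n,1]$ measures the edge expansion of the vertex sets that can be frozen. The mixing time is therefore $O(n\log n)$ whenever $h$ is bounded below, as it is with high probability for random $\Delta$-regular graphs. Neither $k\ge\Delta+1$ nor $\Delta\ge3$ can be dropped.

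## 1 Introduction

Running a Markov chain is often the only practical way to draw a random element from a large combinatorial set. Proper colorings have long been the test case for this method. A graph $G=(V,E)$ with $n$ vertices and maximum degree $\Delta$ can be colored greedily with $\Delta+1$ colors. The question is whether a simple local chain can also produce a *random* coloring with so few colors.

We consider the heat-bath Glauber dynamics. Let $\mathcal K$ be the set of proper $k$-colorings of $G$, and let $A(X,v)=[k]\setminus X(N(v))$ be the set of colors available to $v$ in $X$. From $X_t\in\mathcal K$, one step does the following.

- (a) Pick a uniformly random vertex $v$.
- (b) Pick a uniformly random color $c\in A(X_t,v)$.
- (c) Obtain $X_{t+1}$ by giving $v$ the color $c$.

Jerrum [15] proved rapid mixing for $k>2\Delta$ and conjectured it for $k\ge\Delta+2$. For general graphs the ratio $k/\Delta$ was lowered to $11/6$ by Vigoda [19] and to $1.809$ by Carlson and Vigoda [8]. For large $\Delta$ it was then lowered to $1.741$ by Li and Oveis Gharan [16] and to about $1+1/e$ by Yang [20].

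Better ratios were first found on graphs without short cycles. Dyer, Frieze, Hayes and Vigoda [13] proved $O(n\log n)$ mixing for all sufficiently large $\Delta$, when $k/\Delta$ exceeds about $1.763$ at girth $5$, or about $1.489$ at girth $7$. Chen, Liu, Mani and Moitra [10] needed only $k\ge\Delta+3$ when the girth is large in terms of $\Delta$. Chen and Liu [9] obtained polynomial mixing for $k\ge(1+\epsilon)\Delta$ at girth $5$ and large degree.

The strongest current results need no girth assumption. Boban et al. [2] proved $O_\epsilon(n\log n)$ mixing for $k\ge(1+\epsilon)\Delta$ and $\Delta\ge\Delta_0(\epsilon)$. Mizgerd [18] settled Jerrum's conjecture, with relaxation time $n\Delta^{O(1)}$ and mixing time $n^2\Delta^{O(1)}$ for $k\ge\Delta+2$. Both papers report an independent proof of the conjecture by Shao and Shi.

At $k=\Delta+1$ a new obstacle appears. Call a vertex $v$ *frozen* in $X$ if $A(X,v)=\{X(v)\}$, and call $X$ frozen if all its vertices are. A frozen coloring is an isolated state of the chain. Let $\mathcal K^*$ be the set of colorings that are not frozen, and let $\pi$ be uniform on $\mathcal K^*$.

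Feghali, Johnson and Paulusma [14] showed that the chain is irreducible on $\mathcal K^*$ when $G$ is connected and $\Delta\ge3$. Bousquet et al. [5] and Cambie et al. [6] proved local versions of this. Bonamy, Bousquet and Perarnau [4] showed that frozen colorings are exponentially rare, so that sampling from $\pi$ is essentially sampling from $\mathcal K$. They also showed that the chain on $\mathcal K^*$ can need order $n^2$ steps. To our knowledge, no polynomial upper bound was known for general graphs.

We prove such a bound and find the optimal exponent. Let $P$ be the transition matrix on $\mathcal K^*$, and let $T_{\rm rel}$ be the inverse of its spectral gap. Let $T_{\rm mix}(\delta)$ be the number of steps needed to come within variation distance $\delta$ of $\pi$ from every start in $\mathcal K^*$. The log-Sobolev constant $\rho$ is the largest number such that $\rho\,\mathrm{Ent}_\pi(f^2)\le\langle f,(I-P)f\rangle_\pi$ for all $f$.

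Write $\partial S$ for the set of edges leaving $S\subseteq V$. Say that $S$ is *freezable* if all its vertices are frozen in some one coloring $X\in\mathcal K^*$. Put

$$h=\min\Big(\{1\}\cup\Big\{\frac{|\partial S|}{|S|}:\ S\ne\emptyset\text{ is freezable}\Big\}\Big).$$

For connected $G$ we have $1/n\le h\le1$.

**Theorem 1.** *For every $k\ge4$ there is a constant $C=C(k)$ with the following property. Let $G\ne K_k$ be a connected graph on $n$ vertices whose maximum degree satisfies $3\le\Delta\le k-1$. Then the Glauber dynamics on the non-frozen $k$-colorings of $G$ satisfies:*

- *(a) $n\le T_{\rm rel}\le Cn$;*
- *(b) $h/(Cn)\le\rho\le Ch/n$;*
- *(c) for all $0<\delta<1/2$,*

$$T_{\rm mix}(\delta)\le Cn\Big(\min\Big\{n,\ \frac{\log n}{h}\Big\}+\log\frac1\delta\Big).$$

The new case is $k=\Delta+1$. If $k\ge\Delta+2$, no vertex is ever frozen and $h=1$, so (c) is the bound $O(n\log(n/\delta))$ of [13] without restrictions on the girth or the ratio $k/\Delta$. Our constant does depend on $k$, however. When $\Delta$ grows with $n$, the theorem does not replace the bounds of [2, 13, 18].

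The hypotheses are necessary. For $k=\Delta$, attach a path to one vertex of $K_\Delta$. No coloring is frozen, yet the clique can never change. For $\Delta=2$ and $k=3$, the winding number of a coloring of a long cycle is conserved.

Both behaviors in (c) occur at $k=\Delta+1$.

**Theorem 2.** *Fix $\Delta\ge3$ and let $k=\Delta+1$.*

- *(a) For every $g$ there are $c>0$ and arbitrarily large connected $\Delta$-regular graphs of girth at least $g$ with $T_{\rm mix}(1/4)\ge cn^2$.*
- *(b) With probability tending to $1$, a random $\Delta$-regular graph has no frozen coloring and satisfies $T_{\rm mix}(\delta)=O(n\log(n/\delta))$.*

The quadratic lower bound and the absence of frozen colorings in random regular graphs go back to [4]. The mixing bound in (b) is new. Other examples follow from the identity $|\partial S|=\Delta|S|-2|E(S)|$ for freezable $S$. For instance, $h=1$ for every connected planar graph with $\Delta\ge7$.

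The proof starts from an auxiliary chain that resamples both ends of an edge and never freezes. A three-color inequality of Mizgerd [18], combined with the entropy factorization of Chen, Liu and Vigoda [11], shows that this chain mixes optimally. The main work is to return to single-vertex updates. Direct comparison can lose a factor of $n$, because a single unfrozen vertex may have to serve the whole graph. We cut $G$ into large cells, each of which contains an unfrozen vertex with probability close to $1$. A cell can be resampled by Glauber moves if a neighboring cell contains such a vertex. We then route unfrozen vertices along a maximum flow to prove (b), and sweep along a spanning tree to prove (a). The cells and the sweep are adapted from the theory of kinetically constrained models [7, 17].

## 2 Preliminaries

Throughout, $G$ and $k$ are as in Theorem 1. The letter $C$ denotes constants depending only on $k$. A coloring always means a proper $k$-coloring. Let $\mu$ be uniform on $\mathcal K$. Norms, variances and entropies refer to $\mu$ unless another measure is shown.

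For $W\subseteq V$, let $N[W]$ consist of $W$ and its neighbors. Let $P_W$ be conditional expectation given the colors off $W$, and let $Q_W=I-P_W$. These are orthogonal projections, and $\|Q_Wf\|$ increases with $W$. If $W$ and $W'$ are disjoint and no edge joins them, their colorings are independent given the rest, so $P_W$ and $P_{W'}$ commute. We have

$$\|Q_Wf\|^2=\frac1{|\mathcal K|}\sum_{\{X,Y\}}\frac{(f(X)-f(Y))^2}{N_W(X)}.\tag{1}$$

The sum is over unordered pairs that agree off $W$, and $N_W(X)\le k^{|W|}$ counts the colorings that agree with $X$ off $W$.

The Dirichlet forms for vertex updates and edge updates are

$$\mathcal E(f)=\sum_{v\in V}\|Q_vf\|^2,\qquad \mathcal F(f)=\sum_{e\in E}\|Q_ef\|^2,$$

where an edge is identified with its two endpoints. We extend functions on $\mathcal K^*$ by zero. Since frozen colorings are isolated,

$$\langle f,(I-P)f\rangle_\pi=\frac{\mathcal E(f)}{n\,\mu(\mathcal K^*)}.\tag{2}$$

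The first lemma collects standard facts; see [12].

**Lemma 3.** *If $\nu$ is uniform on $N$ points, then $\mathrm{Ent}_\nu(f^2)\le(2+\log N)\mathrm{Var}_\nu f$. An irreducible reversible chain with stationary law $\nu$, nonnegative spectrum and $N\ge3$ satisfies $\rho\le1/T_{\rm rel}$ and*

$$T_{\rm mix}(\delta)=O\Big(\min\{T_{\rm rel}\log N,\ \rho^{-1}\log\log N\}+T_{\rm rel}\log(1/\delta)\Big).$$

The second is the detectability lemma, in the form given by Anshu, Arad and Vidick [1].

**Lemma 4.** *Let $P_1,\dots,P_N$ be orthogonal projections, each commuting with all but at most $g$ of the others. Then $\phi=P_N\cdots P_1f$ satisfies*

$$\sum_i\|(I-P_i)\phi\|^2\le g^2\big(\|f\|^2-\|\phi\|^2\big).$$

*Proof.* Put $f_0=f$, $f_j=P_jf_{j-1}$ and $d_j=\|f_j-f_{j-1}\|$. Then $\sum_jd_j^2=\|f\|^2-\|\phi\|^2$. The quantity $\|(I-P_i)f_j\|$ vanishes at $j=i$. At a later step $j$ it does not increase if $P_j$ commutes with $P_i$, and otherwise it increases by at most $d_j$. Apply Cauchy–Schwarz and sum over $i$. ∎

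## 3 Proof of Rapid Mixing

### 3.1 Edge updates

Our starting point is the following estimate, which is proved in Section 4.

**Theorem 5.** *There is $C_0=C_0(k)$ such that for all $f:\mathcal K\to\mathbb R$,*

$$\mathrm{Ent}(f^2)\le C_0\mathcal F(f)\qquad\text{and}\qquad\mathrm{Var}f\le C_0\mathcal F(f).$$

### 3.2 Local properties of frozen vertices

We first show that a large set is unlikely to be frozen, whatever the colors around it. This is a conditional version of the rarity of frozen colorings proved in [4].

**Lemma 6.** *Let $\emptyset\ne S\subseteq V$. Given any coloring off $N[S]$, the probability that every vertex of $N[S]$ is frozen is at most $2^{-|S|/\Delta^4}$.*

*Proof.* We may assume that $k=\Delta+1$ and that all vertices of $S$ have degree $\Delta$, since otherwise the probability is zero. As $G$ is connected and is not $K_k$, each $v\in S$ has two non-adjacent neighbors $u_v,w_v$. Greedily choose $S'\subseteq S$ with $|S'|\ge|S|/\Delta^4$ and with pairwise distances at least $4$.

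Suppose $N[S]$ is frozen in $X$, and let $J\subseteq S'$. Exchange the colors of $v$ and $u_v$ for every $v\in J$. The result is proper, because the neighbors of a frozen vertex have distinct colors and no edge joins two exchanged pairs.

For $v\in S'\setminus J$, the vertex $w_v$ stays frozen. For $v\in J$, the color $X(v)$ disappears from $N(w_v)$, so $w_v$ is no longer frozen. The result therefore determines $J$, and hence $X$. Thus the colorings in question form at most a $2^{-|S'|}$ fraction of those that agree with $X$ off $N[S]$. ∎

In particular $\mu(\mathcal K^*)\ge1-2^{-n/\Delta^4}$. Next we show that one unfrozen vertex suffices to rearrange a bounded region.

**Theorem 7** (Cambie, Cames van Batenburg, Cranston, van den Heuvel and Kang [6]). *Let a connected graph of maximum degree at least $3$ have lists with $|\mathcal L(x)|\ge\deg(x)+1$ for all $x$. Take two proper $\mathcal L$-colorings, in each of which some vertex can be recolored. Then one can be transformed into the other by single-vertex recolorings.*

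**Lemma 8.** *Let $W$ be a connected set containing $N[v]$ for some vertex $v$. Let $\mathcal R_W$ be the set of pairs $(X,Y)$ that agree off $W$ and such that each of $X,Y$ has an unfrozen vertex in $W$. Every such pair is joined by single-vertex recolorings in $W$, and*

$$\frac1{|\mathcal K|}\sum_{(X,Y)\in\mathcal R_W}(f(X)-f(Y))^2\le k^{3|W|+1}\sum_{x\in W}\|Q_xf\|^2.$$

*Proof.* Fix the colors off $W$. The colorings of $W$ are list colorings of $G[W]$, and each list is larger than the corresponding degree in $G[W]$. If $\deg v\ge3$, Theorem 7 applies. Otherwise attach $3-\deg v$ pendant vertices to $v$, each with a list of two new colors. Since $v$ has a list of size $k\ge4$, Theorem 7 applies to the enlarged graph, and we ignore the moves at the new vertices.

At most $k^{|W|}$ colorings have the fixed colors off $W$. By Cauchy–Schwarz along a self-avoiding path, $(f(X)-f(Y))^2$ is at most $k^{|W|}$ times the sum of $(f(Z)-f(Z'))^2$ over those pairs among them that differ at one vertex. There are at most $k^{2|W|}$ pairs $(X,Y)$. Sum over the colors off $W$ and use (1). ∎

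Taking $W=V$ shows that the chain is irreducible on $\mathcal K^*$. Finitely many graphs can thus be absorbed into the constant in Theorem 1. From now on we assume that $n$ is large in terms of $k$.

### 3.3 Cells

Let $m$ be a large integer, to be fixed below. Take a maximal family of disjoint connected sets of $m$ vertices. Every component of the remainder has fewer than $m$ vertices, and we merge it into an adjacent set of the family. This partitions $V$ into connected *pieces* with sizes between $m$ and $m+\Delta m^2$.

Let $\Gamma$ be the graph obtained by contracting the pieces. A *net* is a maximal set of pieces at pairwise $\Gamma$-distance at least $5$. The degrees of $\Gamma$ are polynomial in $m$. Greedily coloring its fourth power and extending the color classes gives polynomially many nets that together contain every piece. Fix such a family of nets.

Consider one net $\{U_i\}_{i\in\mathcal I}$, and define the following.

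- The *core* $B_i$ is $N[U_i]$. We write $P_i=P_{B_i}$ and $Q_i=Q_{B_i}$.
- The *cell* $V_i$ is the union of the pieces whose nearest net piece in $\Gamma$ is $U_i$. Ties are broken by a fixed order on $\mathcal I$.
- The graph $\mathcal H$ on $\mathcal I$ has $i\sim j$ when $i\ne j$ and an edge of $G$ joins $V_i$ to $V_j$.

The cells are connected and partition $V$, and $\mathcal H$ is connected. The cell $V_i$ contains every piece within $\Gamma$-distance $2$ of $U_i$, and no piece beyond distance $4$. In particular,

$$N[B_i]\subseteq V_i.\tag{3}$$

List the projections $P_i$ of all the nets, one net after another. There is a polynomial $M=M(m)\ge1$, depending only on $k$, that bounds all of the following:

- the number of nets;
- the size of a cell and the number of edges inside a core;
- the degrees of $\mathcal H$;
- the number of listed projections that fail to commute with a given one.

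Put

$$\epsilon=2^{-m/\Delta^4},\qquad \Theta=4M^2(1+C_0M^3)^2,$$

and fix $m$, depending only on $k$, so large that $\Theta\epsilon\le1/8$. Then also $M\epsilon\le1/32$.

Fix a net. Call $i$ *live* in $X$ if $V_i$ contains an unfrozen vertex, and *dead* otherwise. Let $c_i$ be the indicator that $i$ is live. Condition on the colors outside the cores. Then:

- The cores are colored independently, by (3).
- The value of $c_i$ depends on no core other than $B_i$, again by (3). Hence multiplication by $c_i$ commutes with $P_j$ for $j\ne i$.
- Each $i$ is dead with probability at most $\epsilon$, by Lemma 6 with $S=U_i$.

Let $X\sim\mu$. Given the colors of $X$ outside the cores, independently draw a fresh coloring of each core $B_i$, conditioned on $i$ being live. For $J\subseteq\mathcal I$, let $X^J$ be $X$ with the fresh colorings on the cores indexed by $J$. Since $\epsilon/(1-\epsilon)\le2\epsilon$, the three properties give

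$$\mathbf E\big[\mathbf 1(\text{all of }J\text{ is dead in }X)\,\psi(X^J)\big]\le(2\epsilon)^{|J|}\,\mathbf E\,\psi(X)\qquad\text{for all }\psi\ge0.\tag{4}$$

Define

$$a_i(X)=\mathbf E\big[(f(X)-f(X^{\{i\}}))^2\mid X\big].$$

Given the colors off $B_i$, the colorings $X$ and $X^{\{i\}}$ are independent. The variance is the least mean square distance to a constant, so

$$\|Q_if\|^2\le\mathbf E\,a_i.\tag{5}$$

Finally, with the first sum over ordered pairs, let

$$\mathcal D(f)=\sum_{i\sim j}\|c_jQ_if\|^2+\sum_i\mathbf E[c_ia_i].$$

**Lemma 9.** *For every net, $\mathcal D(f)\le C\mathcal E(f)$.*

*Proof.* The term $\|c_jQ_if\|^2$ is a weighted sum of $(f(X)-f(Y))^2$ over pairs in $\mathcal R_W$ with $W=V_i\cup V_j$. The term $\mathbf E[c_ia_i]$ is such a sum with $W=V_i$. All weights are at most $1/|\mathcal K|$. Each $W$ is connected, contains $N[v]$ for $v\in U_i$, and has at most $2M$ vertices. Each vertex lies in $W$ for at most $2M+1$ terms. Apply Lemma 8. ∎

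### 3.4 Routing unfrozen vertices

A *route* in $X$ is a self-avoiding path $\gamma=(j_0,\dots,j_\ell)$ in $\mathcal H$, with $\ell\ge1$, such that $j_0$ is live and $j_1,\dots,j_\ell$ are dead. We can resample the last core of a route by first making the earlier ones live. The next lemma shows that the cost does not depend on the length of the route.

**Lemma 10.** *For each coloring $X$, let $w_X$ assign nonnegative weights to the routes in $X$. Suppose that for each index, the routes starting there have total weight at most $\kappa$, and so do the routes ending there. Then*

$$\mathbf E\sum_\gamma w_X(\gamma)\,a_{j_\ell}(X)\le64\kappa\,\mathcal D(f).$$

*Proof.* The law of a fresh core has density at most $2$ with respect to its conditional law under $\mu$. Together with (4), this shows that for $j\sim i$ and $i\notin J$,

$$\mathbf E\Big[\mathbf 1(\text{all of }J\text{ is dead in }X)\,c_j(X^J)\,\big(f(X^{J\cup\{i\}})-f(X^J)\big)^2\Big]\le4(2\epsilon)^{|J|}\|c_jQ_if\|^2.\tag{6}$$

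Given a route, we reach $X^{\{j_1,\dots,j_\ell\}}$ in two ways: forwards from $X$, and backwards from $X^{\{j_\ell\}}$. The increments are

$$x_t=f(X^{\{j_1,\dots,j_t\}})-f(X^{\{j_1,\dots,j_{t-1}\}})\qquad(1\le t\le\ell),$$

$$y_t=f(X^{\{j_\ell,\dots,j_{\ell-t}\}})-f(X^{\{j_\ell,\dots,j_{\ell-t+1}\}})\qquad(1\le t\le\ell-1).$$

Thus $f(X^{\{j_\ell\}})-f(X)=\sum_tx_t-\sum_ty_t$. By Cauchy–Schwarz,

$$\big(f(X^{\{j_\ell\}})-f(X)\big)^2\le2\sum_t2^tx_t^2+2\sum_t2^ty_t^2.$$

The increment $x_t$ depends on the route only through $(j_0,\dots,j_t)$. For every $X$, the routes with this beginning have total weight at most $\kappa$. Their weight is zero unless $j_0$ is live and $J=\{j_1,\dots,j_{t-1}\}$ is dead, and in that case $j_{t-1}$ is live in $X^J$. So (6) applies with $j=j_{t-1}$ and $i=j_t$. At most $M^{t-1}$ beginnings have a given last step $(j,i)$. Hence

$$\mathbf E\sum_\gamma w_X(\gamma)\,x_t^2\le4\kappa(2M\epsilon)^{t-1}\mathcal D(f),$$

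where $x_t=0$ on routes that are too short.

The same bound holds for $y_t$. Here we group routes by their last $t+1$ indices. We use (6) with $J=\{j_\ell,\dots,j_{\ell-t+1}\}$, $j=j_{\ell-t+1}$ and $i=j_{\ell-t}$. Summing over $t$ gives the bound

$$32\kappa\sum_{t\ge1}(4M\epsilon)^{t-1}\mathcal D(f)\le64\kappa\,\mathcal D(f).\qquad∎$$

### 3.5 The spectral gap

For a net, let $\Pi=\prod_{i\in\mathcal I}P_i$ be the projection that resamples all its cores. The next proof follows the martingale argument of Martinelli and Toninelli [17]. That argument needs one site that can always be updated. We have no such site, and Lemma 10 takes its place.

**Lemma 11.** *If $f$ vanishes on the frozen colorings, then for every net,*

$$\|f-\Pi f\|^2\le C\mathcal E(f)+4\epsilon\|f\|^2.$$

*Proof.* Number $\mathcal I$ as $1,2,\dots$ so that each $i\ge2$ has a neighbor $p(i)<i$ in $\mathcal H$. Put $D_i=Q_i\prod_{j<i}P_j$. These projections are mutually orthogonal and sum to $I-\Pi$. Therefore

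$$\Sigma:=\|f-\Pi f\|^2=\sum_i\|D_if\|^2.$$

Fix $i\ge2$ and write $p=p(i)$. Let $g=Q_i\prod_{j<i,\,j\ne p}P_jf$, so that $D_if=P_pg$. Split $g$ as $c_pg+(1-c_p)g$. Since $c_p$ commutes with $P_j$ for $j\ne p$, we have $\|c_pg\|\le\|c_pQ_if\|$. Conditional Cauchy–Schwarz and $P_p(1-c_p)\le\epsilon$ give $\|P_p((1-c_p)g)\|\le\sqrt\epsilon\,\|g\|$. Moreover, $Q_pg$ is a projection of $D_pf$, so

$$\|g\|^2=\|P_pg\|^2+\|Q_pg\|^2\le\|D_if\|^2+\|D_pf\|^2.$$

Combining these bounds,

$$\|D_if\|^2\le2\|c_pQ_if\|^2+2\epsilon\big(\|D_if\|^2+\|D_pf\|^2\big).$$

Sum over $i\ge2$. Each index equals $p(i)$ at most $M$ times, and $2\epsilon(1+M)\le1/2$. It follows that

$$\Sigma\le2\|Q_1f\|^2+4\mathcal D(f).\tag{7}$$

By (5), it remains to bound $\mathbf E\,a_1$. We split the expectation into three parts.

- Colorings in which $1$ is live contribute at most $\mathcal D(f)$.
- If $1$ is dead but $X$ is not frozen, some index is live, so some route ends at $1$. Give one such route weight $1$. By Lemma 10, these colorings contribute at most $64\mathcal D(f)$.
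- If $X$ is frozen, then $f(X)=0$ and $1$ is dead. By (4), these colorings contribute at most $2\epsilon\|f\|^2$.

Thus $\Sigma\le134\mathcal D(f)+4\epsilon\|f\|^2$, and Lemma 9 completes the proof. ∎

**Lemma 12.** $T_{\rm rel}\le Cn$.

*Proof.* Let $f$ have mean zero under $\pi$. Its extension by zero has mean zero under $\mu$. Let $\Pi_1,\dots,\Pi_r$ be the projections of the nets, and put $\phi=\Pi_r\cdots\Pi_1f$, which also has mean zero.

Every edge lies in a core of some net, and a core contains at most $M$ edges. So for every function $\psi$,

$$\mathcal F(\psi)\le M\sum_{\rm nets}\sum_i\|Q_i\psi\|^2.\tag{8}$$

Theorem 5, inequality (8) and Lemma 4 give $\|\phi\|^2\le C_0M^3(\|f\|^2-\|\phi\|^2)$. Hence

$$\|f\|^2\le(1+C_0M^3)\big(\|f\|^2-\|\phi\|^2\big)\le2(1+C_0M^3)\,\|f\|\,\|f-\phi\|.$$

The $\Pi_s$ are contractions, so $\|f-\phi\|\le\sum_s\|f-\Pi_sf\|$. Since $r\le M$, Lemma 11 yields

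$$\|f\|^2\le\Theta\max_s\|f-\Pi_sf\|^2\le\Theta C\mathcal E(f)+4\Theta\epsilon\|f\|^2.$$

We chose $m$ so that $4\Theta\epsilon\le1/2$. Therefore $\|f\|^2\le2\Theta C\mathcal E(f)$. Since $\mathrm{Var}_\pi f=\|f\|^2/\mu(\mathcal K^*)$, the lemma follows from (2). ∎

### 3.6 The log-Sobolev constant

**Lemma 13.** $h/(Cn)\le\rho\le Ch/n$.

*Proof of the lower bound.* Suppose first that $G$ has a frozen coloring. One exchange as in Lemma 6 gives a non-frozen coloring with at most $2\Delta$ unfrozen vertices. Hence $h\le2\Delta^2/(n-2\Delta)\le C/n$. Lemmas 3 and 12 give $\rho\ge1/(Cn^2)$, which suffices.

Now suppose that no coloring is frozen, so that $\pi=\mu$. Fix a net and a coloring $X$. If $J$ is a nonempty set of dead indices, then $S=\bigcup_{j\in J}V_j$ is freezable, so $|\partial S|\ge h|S|\ge h|J|$. Each edge of $\mathcal H$ accounts for at most $\Delta M$ edges of $G$. Thus at least $h|J|/(\Delta M)$ edges of $\mathcal H$ leave $J$.

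Give each edge of $\mathcal H$ capacity $\Delta M/h$. By the max-flow min-cut theorem, there is a flow from the live indices that delivers one unit to every dead index. Decompose it into self-avoiding paths, and keep the part of each path from its last live index onwards.

This weights the routes in $X$. The total weight ending at a dead index is $1$, and the total weight starting at any index is at most $\kappa=\Delta M^2/h$. By (5), Lemma 10 and Lemma 9,

$$\sum_i\|Q_if\|^2\le\sum_i\mathbf E[c_ia_i]+\sum_i\mathbf E[(1-c_i)a_i]\le(1+64\kappa)\mathcal D(f)\le\frac Ch\,\mathcal E(f).$$

Summing over the nets and using (8) gives $\mathcal F(f)\le C\mathcal E(f)/h$. Now apply Theorem 5 and (2).

*Proof of the upper bound.* The indicator that a fixed vertex has color $1$ has Dirichlet form at most $1/n$ times its variance, and this variance is positive. So $T_{\rm rel}\ge n$ and $\rho\le1/n$. This settles the case $h>1/2$.

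Otherwise, take $X\in\mathcal K^*$ and a set $S$ frozen in $X$ with $|\partial S|=h|S|$. Let $\mathcal A\subseteq\mathcal K^*$ consist of the colorings that agree with $X$ on $N[S]$. The set $S$ is frozen in each of them, so the chain leaves $\mathcal A$ only by updating $N[S]\setminus S$. The Dirichlet form of $\mathbf 1_{\mathcal A}$ is therefore at most $\pi(\mathcal A)|\partial S|/n$.

At least $|S|/2$ vertices $v$ have $N[v]\subseteq S$. Applying Lemma 6 to them gives $\pi(\mathcal A)\le2\cdot2^{-|S|/(2\Delta^4)}$. Symmetry of the colors gives $\pi(\mathcal A)\le1/4$. Together these imply

$$\mathrm{Ent}_\pi(\mathbf 1_{\mathcal A})=\pi(\mathcal A)\log\frac1{\pi(\mathcal A)}\ge\frac{\pi(\mathcal A)|S|}C.$$

Hence $\rho\le Ch/n$. ∎

### 3.7 Proof of Main Theorem 1

Lemma 12 gives the upper bound in (a), and the lower bound $T_{\rm rel}\ge n$ was shown in the preceding proof. Part (b) is Lemma 13. The matrix $P$ is an average of orthogonal projections, so its spectrum is nonnegative. Since $|\mathcal K^*|\le k^n$, part (c) follows from (a), (b) and Lemma 3. ∎

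## 4 Proof of Theorem 5: Analysis of edge updates

For a pair of colors $\alpha$, an *$\alpha$-component* of a coloring is a component of the subgraph induced by the vertices with colors in $\alpha$. *Flipping* it exchanges the two colors on it. A *Kempe tree* is such a component that is a tree.

**Lemma 14.** *Consider any graph of maximum degree less than $k$, and any vertex set $U$. Two colorings that agree off $U$ are joined by flips of Kempe trees that lie in $U$ and have at most two vertices.*

*Proof.* We use the fact that a vertex with two neighbors of the same color has an available color other than its own.

First allow Kempe trees of any size, and induct on $|U|$. Choose $v\in U$, and join the restrictions of the two colorings to $G-v$ by the induction hypothesis. We lift each flip to $G$. Let its tree be $T$, with colors $\{a,b\}$.

If $v$ has neither color, or has no neighbor in $T$, the flip is valid in $G$. Otherwise suppose $v$ has color $a$. If $v$ has exactly one neighbor of color $b$, then $T\cup\{v\}$ is a Kempe tree of $G$, and we flip it. If $v$ has at least two, we first recolor $v$ outside $\{a,b\}$ and then flip $T$. After all the flips, we give $v$ its final color.

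Next consider the flip of a Kempe tree $T$ with $|T|\ge3$. Recolor an internal vertex $v$ of $T$ with a third color. The components of $T-v$ are now smaller Kempe trees, and we flip them by induction on $|T|$. Finally give $v$ its flipped color. ∎

We now recall the tree dynamics of Mizgerd [18]. Let $\Lambda\subseteq V$ be a set of *marked* vertices. For a pair $\alpha$, the colorings obtained from a given one by flipping $\alpha$-components form a hypercube. On this cube, a function has a Fourier expansion $\sum_S\hat f_\alpha(S)\chi_S$, indexed by sets $S$ of $\alpha$-components.

Call $S$ *admissible* if it contains a tree with no marked vertex. Let $T_S$ be a smallest such tree, with ties broken by a fixed order on vertex sets. Define $L_\alpha\chi_S=\chi_S/|T_S|$ for admissible $S$, and $L_\alpha\chi_S=0$ otherwise. Equivalently,

$$L_\alpha=\int_0^\infty(I-R_{\alpha,s})\,\frac{ds}{s^2},$$

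where $R_{\alpha,s}$ flips each unmarked $\alpha$-tree of size at most $s$ independently with probability $1/2$. Put $L=\sum_\alpha L_\alpha$. All sums over $S$ below are over admissible sets.

**Lemma 15** (Mizgerd [18, Lemma 2.2]). *For the uniform distribution on proper $3$-colorings of any $3$-colorable graph, any set of marked vertices and any function $f$,*

$$\|Lf\|^2\ge\mathbf E\sum_{\alpha,S}\frac{|T_S|+2-|\partial T_S|}{2|T_S|^2}\,\hat f_\alpha(S)^2.$$

A *pinning* $\tau$ is a coloring of a set $\Lambda$ that extends to $G$. Let $\mu^\tau$ be $\mu$ conditioned on $\tau$. Put $b=k^{-k}$.

**Lemma 16.** *Let $\tau$ be any pinning. Each color of positive probability at an unpinned vertex has $\mu^\tau$-probability at least $b$. Moreover, for all $\varphi_v:[k]\to\mathbb R$,*

$$\mathrm{Var}_{\mu^\tau}\Big(\sum_{v\notin\Lambda}\varphi_v(X(v))\Big)\le\frac kb\sum_{v\notin\Lambda}\mathrm{Var}_{\mu^\tau}\,\varphi_v(X(v)).$$

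*Proof.* For the first claim, condition also on all colors off $N[v]$. Any color not used by a pinned neighbor can be given to $v$, and the unpinned neighbors can then be colored greedily. There are at most $k^{\Delta+1}\le1/b$ colorings in total.

For the second claim, mark $\Lambda$. We repeat the computation in [18, Theorem 2.1], keeping the marks and noting that $k\ge\Delta+1$ is enough. For a triple of colors $\Upsilon$, put $L_\Upsilon=\sum_{\alpha\subset\Upsilon}L_\alpha$. The operators of two disjoint pairs commute and are positive semidefinite, so their product is positive semidefinite. Each pair lies in $k-2$ triples. Hence

$$\|Lf\|^2\ge\sum_\Upsilon\|L_\Upsilon f\|^2-(k-3)\sum_\alpha\|L_\alpha f\|^2.$$

For each $\Upsilon$, condition on the set of vertices with colors in $\Upsilon$ and on the colors elsewhere. Apply Lemma 15 to the induced subgraph on this set.

Let $T=T_S$ and $t=|T|$. Each edge leaving $T$ in $G$ is counted for exactly one triple containing $\alpha$. Since $T$ induces a tree, $|\partial T|\le\Delta t-2(t-1)$. The total coefficient of $\hat f_\alpha(S)^2$ is therefore

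$$\frac{(k-2)(t+2)-|\partial T|-2(k-3)}{2t^2}\ge\frac{k-\Delta}{2t}\ge\frac1{2t}.$$

Thus $L^2\succeq L/2$, and every nonzero eigenvalue of $L$ is at least $1/2$.

The operator $L$ never changes colors on $\Lambda$, so it restricts to the colorings extending $\tau$. By Lemma 14, its kernel there consists of the constants. Write $X_T$ for $X$ with $T$ flipped. On each cube, $\sum_{S\ni T}\hat f_\alpha(S)^2$ is one quarter of the mean of $(f(X_T)-f(X))^2$. Consequently

$$\mathrm{Var}_{\mu^\tau}f\le2\langle f,Lf\rangle_{\mu^\tau}\le\frac12\,\mathbf E_{\mu^\tau}\sum_T\frac{(f(X_T)-f(X))^2}{|T|},$$

where $T$ ranges over the unmarked Kempe trees of all color pairs.

Take $f=\sum_v\varphi_v(X(v))$. By Cauchy–Schwarz, the term of $T$ is at most

$$\sum_{v\in T}\big(\varphi_v(X_T(v))-\varphi_v(X(v))\big)^2.$$

Each vertex lies in fewer than $k$ of the trees. By the first claim, each square is at most $(2/b)\mathrm{Var}_{\mu^\tau}\varphi_v(X(v))$. The inequality follows. ∎

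Lemma 16 says that $\mu$ is marginally bounded and spectrally independent. These are the hypotheses of the next result. Write $\mathrm{Ent}_W$ for entropy conditional on the colors off $W$.

**Lemma 17** (Chen, Liu and Vigoda [11]). *For all $b,\eta>0$ and $0<\theta<1$, there are $C_1$ and $n_1$ with the following property. Let $\nu$ be a distribution on $[k]^V$ with $|V|=n\ge n_1$. Suppose that under every pinning, all nonzero one-site marginals are at least $b$, and the variance of any sum of one-site functions is at most $\eta$ times the sum of their variances. Then for all $F\ge0$,*

$$\mathrm{Ent}_\nu F\le C_1\,\mathbf E_W\,\mathbf E_\nu[\mathrm{Ent}_WF],$$

*where $W$ is a uniformly random set of $\lceil\theta n\rceil$ vertices.*

*Proof of Theorem 5.* Let $B$ be a connected set of $j$ vertices. At most $k^j$ colorings have given colors off $B$. By Lemma 14 they are joined by moves that each change only vertices of $B$ lying in a single edge. Lemma 3, Cauchy–Schwarz along paths and (1) give

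$$\mathbf E\,\mathrm{Ent}_B(f^2)\le(2+j\log k)\,k^{2j+2}\sum_{e\cap B\ne\emptyset}\|Q_ef\|^2\le K^j\sum_{e\cap B\ne\emptyset}\|Q_ef\|^2$$

for some $K=K(k)$.

We finish with the shattering argument of [11]. Apply Lemma 17 with $\theta=1/(8\Delta^2K)$. Given the colors off $W$, the components of $G[W]$ are colored independently. So $\mathbf E\,\mathrm{Ent}_W(f^2)$ is at most the sum of $\mathbf E\,\mathrm{Ent}_B(f^2)$ over these components $B$.

For $n\ge1/\theta$, a fixed set of $j$ vertices lies in $W$ with probability at most $(2\theta)^j$. At most $2\Delta^{2j}$ connected sets of $j$ vertices meet a given edge. Hence

$$\mathrm{Ent}(f^2)\le2C_1\sum_{j\ge1}(2\theta\Delta^2K)^j\,\mathcal F(f)\le C_1\mathcal F(f).$$

The finitely many graphs with smaller $n$ are covered by irreducibility, which holds by Lemma 14. The variance inequality follows by applying the entropy inequality to $1+tf$ and letting $t\to0$. ∎

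## 5 Proof of Theorem 2: Slow and fast examples

*Proof of Theorem 2(a).* Every finite graph has finite covers of arbitrarily large girth. Let $G_0$ be a connected cover of $K_{\Delta+1}$ with girth at least $g$. The covering map is a frozen coloring of $G_0$.

Choose an edge $xy$ on a cycle of $G_0$. Take $j$ copies of $G_0-xy$, indexed by $\mathbb Z_j$, and join $x$ in copy $i$ to $y$ in copy $i+1$. The resulting graph $G$ is a connected cover of $G_0$ with $n=j|V(G_0)|$ vertices. It is therefore $\Delta$-regular, has girth at least $g$, and has a frozen coloring. Make one exchange as in Lemma 6 at a vertex of copy $0$. This gives $X_0\in\mathcal K^*$ with at most $2\Delta$ unfrozen vertices.

Let $S$ be the union of the copies at cyclic distance at least $j/4$ from copy $0$, and put $\ell=\lfloor j/5\rfloor$. For large $j$, the set $N[S]$ is at distance at least $\ell$ from the unfrozen vertices of $X_0$.

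A vertex can be unfrozen only if it was unfrozen initially or a neighbor has been recolored. Suppose some vertex of $N[S]$ is unfrozen by time $t$. Then there is a walk on $\ell$ vertices, starting at an initially unfrozen vertex, whose vertices were selected at increasing times. This has probability at most

$$2\Delta\cdot\Delta^{\ell}\binom t\ell n^{-\ell}\le2\Delta\Big(\frac{3\Delta t}{n\ell}\Big)^{\ell}.$$

For $t=\lfloor n\ell/(6\Delta)\rfloor$ the bound tends to $0$. By Lemma 6, the $\pi$-probability that $N[S]$ is frozen also tends to $0$. Hence $T_{\rm mix}(1/4)>t$, and $t=\Omega(n^2)$. ∎

*Proof of Theorem 2(b).* We show that for some $\eta>0$, with high probability every coloring has more than $\eta n$ unfrozen vertices. We may work in the configuration model, since it produces a simple graph with probability bounded away from zero.

Choose a color for each vertex, and a set of at most $\eta n$ exceptional vertices that contains all unfrozen vertices. Label each half-edge with the color of the vertex at its other end. At a non-exceptional vertex the labels are the other $\Delta$ colors in some order. The number of choices is at most

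$$\big((1+o_\eta(1))\,k\,\Delta!\big)^n,$$

where $o_\eta(1)$ tends to $0$ with $\eta$.

Let $n_a$ count the vertices of color $a$, and let $n_{ab}$ count their half-edges with label $b\ne a$. Then $|n_{ab}-n_a|\le\Delta\eta n$. A compatible pairing requires $n_{ab}=n_{ba}$ for all $a\ne b$, which forces $n_{ab}\le n/k+3\Delta\eta n$. Since $\sum_{a<b}n_{ab}=\Delta n/2$, the number of compatible pairings is

$$\prod_{a<b}n_{ab}!\le n^{O(1)}\Big(\frac{n/k+3\Delta\eta n}{e}\Big)^{\Delta n/2}.$$

The total number of pairings is $(\Delta n-1)!!\ge(\Delta n/e)^{\Delta n/2}$. So the probability that some coloring has at most $\eta n$ unfrozen vertices is at most

$$n^{O(1)}\Big(\frac{(\Delta+1)!}{(\Delta(\Delta+1))^{\Delta/2}}+o_\eta(1)\Big)^n.$$

The numerator is $\Delta(\Delta+1)$ times the $\Delta-2\ge1$ factors $2,\dots,\Delta-1$, each smaller than $\sqrt{\Delta(\Delta+1)}$. The fraction is thus less than $1$, and the probability tends to $0$ for small $\eta$.

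By a theorem of Bollobás [3], there is $c>0$ such that with high probability $|\partial S|\ge c\min\{|S|,n-|S|\}$ for every $S$. In particular $G$ is connected. Every freezable set has at most $(1-\eta)n$ vertices, so $h\ge\min\{1,c\eta\}$. Theorem 1(c) completes the proof. ∎
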